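# Concentration in $\ell^4$-based Dictionary Learning: One Moment Bound for Noise, Outliers, and Corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhai, Mehta, Zhou and Ma stated that the $\ell^4$ objective for dictionary learning concentrates uniformly over the orthogonal group with $\Omega(n^2\ln n/\delta^2)$ samples, even under noise, outliers, or sparse corruptions. This paper gives one short, self-contained proof for all three models. The deviation of the objective is an average of values of a single quartic form on the sphere. A dimension count bounds the maximum of that form by one of its moments, and the multinomial theorem bounds the moment. The proof needs no truncation of the data, net, symmetrization, chaining, or quoted concentration inequality. It also removes the factor $\ln n$.

## 1 Introduction

Sparse dictionary learning looks for a basis in which given data have few nonzero coordinates. In the orthogonal setting, one observes $Y=D_oX_o\in\mathbb R^{n\times p}$, where $D_o\in\mathsf O(n;\mathbb R)$ is unknown and $X_o$ is sparse. Zhai et al. (2020b) proposed to estimate $D_o$ by solving

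$$\max_W\ \|W^*Y\|_4^4\quad\text{subject to } W\in\mathsf O(n;\mathbb R),\tag{1}$$

where $\|\cdot\|_4^4$ sums the fourth powers of all entries. The mean of this objective has a closed form, also for an imperfect observation $Y_\diamond$ of $Y$. The statistical difficulty is therefore to bound

$$\Delta\doteq\sup_{W\in\mathsf O(n;\mathbb R)}\frac1{np}\Big|\,\|W^*Y_\diamond\|_4^4-\mathbb E\|W^*Y_\diamond\|_4^4\,\Big|.\tag{2}$$

The main result of Zhai et al. (2020a), cited below as ZMZM, says that $\mathbb P(\Delta\ge\delta)<1/p$ when $p=\Omega(An^2\ln n/\delta^2)$. It appears there as Theorems 3.2, 3.4 and 3.6, one for each measurement model, with a prefactor $A$ that depends on the model.

**Related Works.** ZMZM follow the truncation and covering argument of Zhai et al. (2020b). Shen et al. (2020) treat other exponents as well, and their sample size for exponent four is of order $n^3$ up to logarithms. In probability theory, Al-Ghattas et al. (2025) proved sharp, dimension-free concentration for sample moment tensors of sub-Gaussian vectors, and Abdalla & Vershynin (2026) simplified the proof. That theorem already implies the rate $\sqrt{n/p}+n^2/p$ for (2) when the model parameters are fixed, so we do not claim the rate as new.

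Our first tool is Barvinok's (2002) comparison between the maximum of a polynomial and its moments. The work closest in method is Dartois & McKenna (2026), who use comparisons of this kind to bound injective norms of random tensors. Their models do not include centered sample moment tensors. Our second tool is a scalar inequality of a known type (Latała, 1997; Kuchibhotla & Chakrabortty, 2022). We prove both tools in a few lines.

**Our Contributions.** First, we combine these tools into an elementary proof of all three concentration theorems. The proof yields an explicit tail bound for every value of the parameters.

Second, we make precise the constant hidden in $\Omega$, which ZMZM leave unspecified. Their theorems hold for all fixed model parameters and $\delta$, and the constant can be taken to be $1$ for large $n$. We also give ranges in which it is absolute for every $n\ge2$. Counterexamples show that no single constant serves all parameters at once.

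## 2 Moments versus Nets and Chaining

### 2.1 From the Orthogonal Group to One Quartic Form

Let $y_j$ be the columns of $Y_\diamond$, and put

$$Q(w)\doteq\sum_j\big(\langle w,y_j\rangle^4-\mathbb E\langle w,y_j\rangle^4\big).$$

If $W$ has columns $w_1,\dots,w_n$, the difference in (2) equals $\sum_iQ(w_i)$. Hence

$$p\Delta\le\max_{w\in\mathbb S^{n-1}}|Q(w)|.\tag{3}$$

For even $q\ge n$, the polynomial $Q^{q/2}$ lies in a rotation-invariant space of dimension at most $8^q$. As Lemma B.1 shows, this forces $\max|Q|$ to be at most $8$ times the $L^q$ norm of $Q$ on the sphere. After taking expectations, it remains only to bound $\mathbb EQ(w)^q$ for a fixed $w$.

### 2.2 Comparison with Earlier Arguments

**Relation with Covering the Group.** ZMZM truncate the data, compute two Lipschitz constants, cover $\mathsf O(n;\mathbb R)$ by a net, and apply Bernstein's inequality. As written, this does not reach the stated sample size. In their equation (52), the negative term in the exponent has size below $3p\delta/(8n(\ln p)^4)$, while the net contributes at least order $n^2$. So that bound needs $p\gtrsim n^3$ for fixed $\delta$, as does the bound in their Lemma B.5. In their equation (108), the negative term has size below $3\delta/(8n)$ for every $p$. We use none of their lemmas.

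**Relation with Sample Moment Tensors.** One can finish from (3) by quoting the tensor theorem above. Its proofs use chaining and give a dimension-free conclusion that is not needed here. Another standard route is to cover the sphere and quote a sub-Weibull Bernstein inequality. That inequality then carries the main difficulty, since fourth powers of Gaussians have no exponential moments. Lemma B.2 deals with this directly: the $q$-th moment of a sum involves only the first $q$ moments of its terms, so the exponential series can be stopped at degree $q$.

| Argument | Control of the supremum | Further tools |
|---|---|---|
| ZMZM | net on $\mathsf O(n;\mathbb R)$, Lipschitz bounds | truncation, Bernstein's inequality |
| Al-Ghattas et al. | generic chaining | symmetrization, coordinate projections |
| Abdalla & Vershynin | chaining | matrix deviation inequality |
| Covering the sphere | volume bound, polarization, union bound | sub-Weibull Bernstein inequality |
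| This paper | dimension count | multinomial theorem |

Table 1: Ingredients of the different arguments.

## 3 Concentration of the $\ell^4$ Objective

### 3.1 Three Models for the Measurements

Throughout, $n\ge2$, $\theta\in(0,1)$ and $Y=D_oX_o$. The entries of $X_o$ are i.i.d., each the product of independent $\mathrm{Ber}(\theta)$ and $\mathcal N(0,1)$ variables. The matrices $G,G',H$ below have i.i.d. entries and are independent of $X_o$. The parameters satisfy $\eta,\tau,\sigma>0$ and $\beta\in(0,1)$.

**Noise:** $Y_N=Y+\eta G$, where $G$ is standard Gaussian.

**Outliers:** $Y_O=[Y,G']$, where $G'$ is standard Gaussian with $\tau p$ columns, rounded to the nearest integer.

**Sparse Corruptions:** $Y_C=Y+\sigma H$, where an entry of $H$ equals $1$ or $-1$ with probability $\beta/2$ each, and is $0$ otherwise.

| Model | Theorem in ZMZM | $A$ | $v$ | $b$ |
|---|---|---|---|---|
| $Y_N$ | 3.2 | $(1+\eta^2)^4$ | $\theta+\eta^8$ | $\max(1,\eta^4)$ |
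| $Y_O$ | 3.4 | $\tau^2$ | $\theta+\tau$ | $1$ |
| $Y_C$ | 3.6 | $\sigma^8\beta$ | $\theta+\sigma^8\beta$ | $\max(1,\sigma^4)$ |

Table 2: The prefactor $A$ of ZMZM, and the variance and scale parameters $v,b$ used here.

### 3.2 Statistical Analysis

We first recall the means, which explain why a bound on $\Delta$ is useful. They are Propositions 3.1, 3.3 and 3.5 of ZMZM, and our concentration proof does not need them.

**Proposition 3.1 (Mean of the Objective)** For every $W\in\mathsf O(n;\mathbb R)$,

$$\frac1{np}\mathbb E\|W^*Y_\diamond\|_4^4=3\theta(1-\theta)\frac{\|W^*D_o\|_4^4}{n}+
\begin{cases}
3(\theta+\eta^2)^2&\text{for }Y_N,\\
3\theta^2+3\tau&\text{for }Y_O\text{ with }\tau p\in\mathbb N,\\
3(\theta+\sigma^2\beta)^2+\sigma^4\beta(1-3\beta)\|W\|_4^4/n&\text{for }Y_C.
\end{cases}$$

**Proof** Given in Appendix A.1. ∎

**Theorem 3.2 (Tail Bound for All Three Models)** In each model, for all $p\ge1$ and all $s\ge n$,

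$$\mathbb P\left(\Delta\ge2^{18}\Big(\sqrt{\frac{vs}{p}}+\frac{bs^2}{p}\Big)\right)<e^{-s}.\tag{4}$$

**Proof** Given in Appendix A.2. ∎

Taking $s=n+\ln p$ gives the theorems of ZMZM.

**Theorem 3.3 (Concentration under Noise, Outliers, and Sparse Corruptions)** In each model, for every $\delta>0$,

$$\mathbb P(\Delta\ge\delta)<\frac1p\qquad\text{whenever}\qquad p\ge C\,\frac{An^2\ln n}{\delta^2}.\tag{5}$$

The constant $C$ can be chosen as follows.

**(a)** For arbitrary model parameters and $\delta$, it is independent of $n$, $p$ and $D_o$, and $C=1$ works for all sufficiently large $n$. In fact $p\ge C'n^2$ suffices, where $C'$ depends only on $v,b,\delta$.

**(b)** It is an absolute constant, valid for all $n\ge2$, in each of these ranges:

1. noise with any $\eta$, or outliers with $\tau\ge1$, provided $1\le A/\delta^2\le n^{n^2}$;
2. sparse corruptions with $\sigma^8\beta\ge1$ and $\delta\le\sigma^4\beta$, provided $A/\delta^2\le e^n$.

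**Proof** Given in Appendix A.3. ∎

## 4 Examples and Limits of Uniformity

Statement (5) is false if one asks for a single $C$ with no restriction on the parameters. The following examples, which play no part in the proof, show three ways in which it fails. Fix any $C$, $n$ and $\theta$.

**Vanishing Tolerance.** In any model, fix the parameters, set $p=\lceil CAn^2\ln n/\delta^2\rceil$, and let $\delta\to0$. Then $\delta\sqrt p$ stays bounded. The central limit theorem at $W=I$ keeps $\mathbb P(\Delta\ge\delta)$ bounded away from zero, whereas $1/p\to0$.

**Vanishing Prefactor.** Take $p=2$. Almost surely $\|Y\|_4^4$ differs from its mean. So for some $\delta>0$, the clean data have $\Delta>2\delta$ with probability above $1/2$. Now let $\tau\to0$ or $\sigma\to0$. Since $A\to0$, the condition in (5) eventually holds, but $\mathbb P(\Delta\ge\delta)>1/2$.

**Large, Rare Corruptions.** Even $A\ge1$ and $\delta=1$ are not enough for $Y_C$. Take $D_o=I$, $\sigma^4=4np$ and $\beta=4/(np^2)$. Then $A=64n$, so the condition in (5) holds for large $p$. At $W=I$, the normalized objective has mean $3\theta+6\theta\sigma^2\beta+\sigma^4\beta$, which is below $3$ for large $p$. It is at least $\sigma^4/(np)=4$ if some entry has $h_{ij}\ne0$ and $h_{ij}x_{ij}\ge0$. Thus

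$$\mathbb P(\Delta\ge1)\ge1-(1-\beta/2)^{np}\ge1-e^{-2/p}>1/p.$$

## 5 Conclusion and Discussions

The three concentration theorems follow from one moment of one quartic form. The measurement model enters only through the one-dimensional estimate (6) below, so the proof applies to any independent columns that satisfy it. We have not optimized the numerical constant in (4) or determined the largest range in which the constant in (5) is absolute. Outside the ranges in Theorem 3.3(b), the bound (4) still gives an explicit sample size.

## References

P. Abdalla and R. Vershynin. On the dimension-free concentration of simple tensors via matrix deviation. *Journal of Theoretical Probability*, 39, 2026. arXiv:2506.09333.

O. Al-Ghattas, J. Chen, and D. Sanz-Alonso. Sharp concentration of simple random tensors. *Information and Inference*, 14, 2025. arXiv:2502.16916.

A. Barvinok. Estimating maximum by moments for functions on orbits. arXiv:math/0201020, 2002.

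S. Dartois and B. McKenna. A moment-based approach to the injective norm of random tensors. arXiv:2603.01342, 2026.

A. K. Kuchibhotla and A. Chakrabortty. Moving beyond sub-Gaussianity in high-dimensional statistics: applications in covariance estimation and linear regression. *Information and Inference*, 11, 2022.

R. Latała. Estimation of moments of sums of independent real random variables. *Annals of Probability*, 25, 1997.

Y. Shen, Y. Xue, J. Zhang, K. B. Letaief, and V. Lau. Complete dictionary learning via $\ell_p$-norm maximization. In *UAI*, 2020. arXiv:2002.10043.

Y. Zhai, H. Mehta, Z. Zhou, and Y. Ma. Understanding $\ell^4$-based dictionary learning: interpretation, stability, and robustness. In *ICLR*, 2020a.

Y. Zhai, Z. Yang, Z. Liao, J. Wright, and Y. Ma. Complete dictionary learning via $\ell^4$-norm maximization over the orthogonal group. *Journal of Machine Learning Research*, 21(165), 2020b.

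## A Proofs for Section 3

### A.1 Proof of Proposition 3.1

If $z=\sum_ia_i\zeta_i$ with independent centered $\zeta_i$, then

$$\mathbb Ez^4=3(\mathbb Ez^2)^2+\sum_ia_i^4\big[\mathbb E\zeta_i^4-3(\mathbb E\zeta_i^2)^2\big].$$

The bracket is $3\theta(1-\theta)$ for an entry of $X_o$, zero for a Gaussian, and $\beta(1-3\beta)$ for an entry of $H$. Apply this to each entry of $W^*Y_\diamond$ and sum. ∎

### A.2 Proof of Theorem 3.2

**Moments in One Direction.** We claim that for every unit vector $w$ and every integer $k\ge2$,

$$\sum_j\mathbb E\langle w,y_j\rangle^{4k}\le256^k(k!)^2\,p\,v\,b^{k-2}.\tag{6}$$

For a column $y=D_ox+\sigma h$ of $Y_C$, Lemma B.3 gives

$$\mathbb E\langle w,y\rangle^{4k}\le16^k\Big(\mathbb E\langle D_o^*w,x\rangle^{4k}+\sigma^{4k}\,\mathbb E\langle w,h\rangle^{4k}\Big)\le256^k(k!)^2(\theta+\beta\sigma^{4k}),$$

and $\theta+\beta\sigma^{4k}\le vb^{k-2}$. The same lines cover $Y_N$, with $(\eta,1)$ in place of $(\sigma,\beta)$. The matrix $Y_O$ has at most $2\tau p$ outliers after rounding, so Lemma B.3 bounds its sum by $16^k(k!)^2p(\theta+2\tau)$. This proves (6).

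**All Directions at Once.** Choose an even integer $q$ with $s\le q\le2s$, which is possible because $s\ge n\ge2$. Let $\mu$ be the uniform probability measure on the sphere. By (3) and Lemma B.1, applied to the form $Q^{q/2}$ of degree $2q$,

$$(p\Delta)^q\le2^{n+2q}\int Q(w)^q\,d\mu(w)\le8^q\int Q(w)^q\,d\mu(w).$$

Take expectations and exchange them with the integral. By (6), Lemma B.2 applies to each $Q(w)$ with $V=256^2pv$ and $K=256b$. Therefore

$$(\mathbb E\Delta^q)^{1/q}\le\frac{8\cdot8\cdot256}{p}\big(\sqrt{pvq}+bq^2\big)\le2^{16}\Big(\sqrt{\frac{vs}p}+\frac{bs^2}p\Big).$$

By Markov's inequality, the probability in (4) is at most $4^{-q}<e^{-s}$. ∎

### A.3 Proof of Theorem 3.3

Take $s=n+\ln p$, so that $e^{-s}<1/p$. By (4), it suffices to have

$$\frac{vs+b\delta s^2}{p\delta^2}\le2^{-38}.\tag{7}$$

**Part (a).** We have $s/p\le s^2/p\le2n^2/p+2(\ln p)^2/p$. On the range $p\ge C'n^2$, this tends to zero uniformly as $C'\to\infty$. So (7) holds for some $C'=C'(v,b,\delta)$. Then (5) holds for all $n\ge2$ with $C=C'\delta^2/(A\ln2)$, and with $C=1$ once $\ln n\ge C'\delta^2/A$.

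**Part (b).** Put $R=A/\delta^2$ and $m=n+\ln R$. In both ranges, $R\ge1$ and $v\le2A$. Write $p=\lambda Rn^2\ln n$ with $\lambda\ge1$. Then $s\le(4+\ln\lambda)m$, so the left side of (7) is at most

$$\frac{(4+\ln\lambda)^2}{\lambda}\cdot\frac{2m+(b\delta/A)m^2}{n^2\ln n}.\tag{8}$$

In both ranges, $m\le2n^2\ln n$. We also have $(b\delta/A)m^2\le4n^2$:

- In range 1, $b\le\sqrt A$ gives $b\delta/A\le R^{-1/2}$, and $R^{-1/4}m\le n+4/e\le2n$.
- In range 2, $b\delta=\sigma^4\delta\le A$ and $m\le2n$.

So the second factor in (8) is at most $4+4/\ln2<10$. Hence (7) holds once $\lambda$ exceeds an absolute constant. ∎

## B Supporting Lemmas and Inequalities

The first lemma is contained in Barvinok (2002, Corollary 3.1). We give the classical reproducing-kernel proof.

**Lemma B.1 (Maximum of a Form on the Sphere)** If $F$ is a real homogeneous polynomial of degree $d$ on $\mathbb R^n$, then

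$$\max_{\mathbb S^{n-1}}F^2\le2^{n+d}\int F^2\,d\mu.$$

**Proof** These polynomials form a subspace $\mathcal P\subset L^2(\mu)$ of dimension $M=\binom{n+d-1}{d}\le2^{n+d}$. Let $\phi_1,\dots,\phi_M$ be an orthonormal basis. By Cauchy–Schwarz, for each unit vector $w$,

$$\sum_i\phi_i(w)^2=\max\Big\{f(w)^2:\ f\in\mathcal P,\ \int f^2\,d\mu=1\Big\}.$$

The right side does not depend on $w$, because $\mathcal P$ and $\mu$ are rotation invariant. Integrating the left side shows that its value is $M$. ∎

The next proof is Bernstein's moment computation, stopped at degree $q$. Bounding a moment of a sum by a product over its terms is also the idea behind Latała (1997).

**Lemma B.2 (One Moment of an Independent Sum)** Let $V,K>0$, and let $U_1,\dots,U_N\ge0$ be independent with $\sum_j\mathbb EU_j^k\le VK^{k-2}(k!)^2$ for all integers $k\ge2$. Then for every even $q\ge2$, the sum $S=\sum_j(U_j-\mathbb EU_j)$ satisfies

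$$(\mathbb ES^q)^{1/q}\le8\big(\sqrt{Vq}+Kq^2\big).$$

**Proof** Put $\xi_j=U_j-\mathbb EU_j$. Then $\mathbb E\xi_j=0$, and $\mathbb E|\xi_j|^k\le\mathbb EU_j^k+(\mathbb EU_j)^k\le2\mathbb EU_j^k$. For $t>0$, the multinomial theorem and independence give

$$
\begin{aligned}
\frac{t^q\,\mathbb ES^q}{q!}
&=\sum_{k_1+\dots+k_N=q}\ \prod_j\frac{t^{k_j}\mathbb E\xi_j^{k_j}}{k_j!}
\le\prod_j\Big(1+2\sum_{k=2}^q\frac{t^k\,\mathbb EU_j^k}{k!}\Big)\\
&\le\exp\Big(2Vt^2\sum_{k=2}^qk!\,(Kt)^{k-2}\Big).
\end{aligned}
$$

Choose $1/t=\sqrt{8V/q}+2Kq$. Since $k!\le2q^{k-2}$ for $2\le k\le q$, and $qKt\le1/2$, the last sum is at most $4$. The exponent is then at most $8Vt^2\le q$. Using $q!\le q^q$, we obtain

$$(\mathbb ES^q)^{1/q}\le eq/t=e\sqrt{8Vq}+2eKq^2\le8\big(\sqrt{Vq}+Kq^2\big).\qquad∎$$

The last lemma is the usual Gaussian comparison from the proof of Khintchine's inequality.

**Lemma B.3 (Moments of a Sparse Linear Form)** Let $z$ be a column of $X_o$, a column of $H$, or a standard Gaussian vector, and let $\rho=\theta$, $\beta$ or $1$ respectively. Then for every unit vector $w$ and every integer $k\ge1$,

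$$\mathbb E\langle w,z\rangle^{4k}\le\rho\,16^k(k!)^2.$$

**Proof** Let $g$ be a standard Gaussian vector. The coordinates of $z$ are independent and symmetric, and $\mathbb Ez_i^{2r}\le\rho\,\mathbb Eg_i^{2r}$ for all $r\ge1$. In the expansion of $\mathbb E\langle w,z\rangle^{4k}$, only terms with all exponents even survive. Each is nonnegative and, since $\rho\le1$, at most $\rho$ times its Gaussian counterpart. Hence

$$\mathbb E\langle w,z\rangle^{4k}\le\rho\,\mathbb E\langle w,g\rangle^{4k}=\rho\prod_{i=1}^k(4i-3)(4i-1)\le\rho\,16^k(k!)^2.\qquad∎$$
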